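# Linear-quadratic control of partial differential-algebraic equations by matrix Riccati equations with guaranteed closed-loop cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic control of partial differential-algebraic equations (PDAEs) on finite and infinite horizons. The Riccati equation is assumed to have a strict subsolution, and a strict supersolution whose feedback is well posed (and stabilizing, on the infinite horizon). Any finite set of test functions then defines two matrix Riccati equations. We prove that both are solvable and that they bound the optimal cost from above and below. The bounds converge monotonically to this cost as the test functions fill a core of the adjoint. The upper equation yields a feedback whose cost on the PDAE itself lies between the bounds at every order. On the infinite horizon this feedback is exponentially stabilizing, uniformly in the order. Under strict energy inequalities the sub- and supersolution are multiples of the energy, and no spectral projection is needed. This covers systems of every index, a boundary-controlled wave equation, and a system whose operator Riccati equation has no bounded solution. The upper bounds and the feedback extend to singular weights.

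**Key words.** Partial differential-algebraic equations, linear-quadratic optimal control, Riccati equation, guaranteed cost, spillover.

## 1. Introduction

Partial differential-algebraic equations (PDAEs) describe distributed systems in which evolution equations are coupled to constraints. Parabolic-elliptic systems are a typical example. Boundary control systems also take this form when the boundary condition is treated as a constraint. Solvability is studied in [12, 18], and the inequivalent notions of index are compared in [7].

Linear-quadratic (LQ) control of finite-dimensional descriptor systems is classical [4]. Alalabi and Morris [1] considered PDAEs of radiality index 0 that have a Weierstraß form. They proposed a feedback of the form $-R^{-1}B^*(\tilde\Pi_0+\tilde\Pi_1(t)E)x$, in which $\tilde\Pi_1$ solves an operator Riccati-like equation and only the state weight has to be projected. Gernandt and Reis [8] treated index one by means of Popov operators. Opmeer and Staffans [16, 17] obtained algebraic Riccati equations for very general systems, including singular costs.

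These results describe the optimal control by operator equations, while a controller must be computed from matrices. The control in [1] is computed with finite elements. Its convergence and its performance on the PDAE are left open there, as are higher index, the infinite horizon and singular control weights.

For partial differential equations there is an extensive approximation theory [3, 9, 10, 14, 15]. Its conclusions are asymptotic, so a controller of a given order may still be spoiled by the neglected dynamics, an effect known as spillover. On the infinite horizon the theory relies on uniform stabilizability of the approximations, which standard schemes for waves can lack [2]. Hyperbolic boundary control is singled out in [23, Section 1.4] as a case where it is incomplete. For PDAEs there is a further obstacle: the operator Riccati equation may have no bounded solution to approximate (Section 6.3).

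This paper gives a design with a guarantee at every order. We start from a strict subsolution and a strict supersolution of the Riccati equation, which we call barriers. The feedback of the supersolution is required to be well posed, and stabilizing if the horizon is infinite. Each barrier is corrected by a finite-rank term that solves a matrix Riccati equation. This gives two quadratic forms $\underline V_n$, $\overline V_n$ and a feedback. If $V$ is the optimal cost and $(x_n,u_n)$ is the response of the PDAE to this feedback, then for every $n$ and every initial state $x_i$,

$$
\underline V_n(x_i)\le V(x_i)\le J(x_n,u_n)\le \overline V_n(x_i).
$$

The gap between the outer terms decreases to zero as the test spaces fill a core of $A^*$ (Theorem 4.4). No stability property of a discretized model is assumed.

On a finite horizon, barriers exist for every system considered in [1]. They are explicit when the system has an energy that is strictly dissipated up to terms seen by the input and by the cost (Theorem 5.1). That condition does not bound the index, and it requires neither a regular pencil nor that $E$ have closed range. Singular weights are treated in Theorem 4.5.

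The form of our feedback, a fixed operator plus a correction acting on $Ex$, comes from [1]. The closest earlier work on guaranteed performance is that of Selivanov and Fridman [20, 21]. They avoid spillover for a beam and for a heat equation by including the effect of the neglected eigenmodes in a modified Riccati equation. Reis [19] obtains monotone upper bounds from a Newton–Kleinman iteration whose steps are operator Lyapunov equations. Bounding the cost by Riccati inequalities goes back to Willems [25], and Lyapunov functionals with finite-rank corrections are used for delay systems in [22]. Our two variational principles are analogous to those of Hashin and Shtrikman [11] and to the intermediate problems of eigenvalue theory [24]. Our trial states are images of test functions under an adjoint operator, as in [5]. We know of no published result that gives the enclosure above for general test functions, even when $E=I$.

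Section 2 states the problem and the assumptions. Section 3 proves that the optimal control exists and gives the variational principles. The matrix equations and the main theorems are in Section 4. Barriers are constructed in Section 5, and Section 6 contains examples.

## 2. Problem statement

Let $\mathcal X,\mathcal Z,\mathcal U$ be real separable Hilbert spaces. The system is

$$
\frac{d}{dt}Ex(t)=Ax(t)+Bu(t),\qquad Ex(0)=Ex_i, \tag{2.1}
$$

where $E\in\mathcal L(\mathcal X,\mathcal Z)$, $B\in\mathcal L(\mathcal U,\mathcal Z)$, $x_i\in\mathcal X$, and $A:D(A)\subset\mathcal X\to\mathcal Z$ is closed and densely defined. The time interval $\mathcal I$ is $[0,t_f]$, or $[0,\infty)$ when $t_f=\infty$. In the second case all terms and conditions at $t_f$ are omitted.

Let $f\in L^2(t_0,T;\mathcal Z)$. A function $x\in L^2(t_0,T;\mathcal X)$ *solves* $\frac d{dt}Ex=Ax+f$, $Ex(t_0)=Ex_i$, if for each $\phi\in D(A^*)$

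$$
\langle Ex(t),\phi\rangle=\langle Ex_i,\phi\rangle+\int_{t_0}^t\langle x,A^*\phi\rangle+\langle f,\phi\rangle\,ds\quad\text{for almost every }t. \tag{2.2}
$$

A *trajectory* from $x_i$ is a pair $(x,u)\in L^2(\mathcal I;\mathcal X\times\mathcal U)$ that solves (2.1). Its cost is

$$
J(x,u)=\langle GEx(t_f),Ex(t_f)\rangle+\int_{\mathcal I}\langle Qx,x\rangle+\langle Ru,u\rangle\,dt. \tag{2.3}
$$

The weights $Q\in\mathcal L(\mathcal X)$, $R\in\mathcal L(\mathcal U)$ and $G\in\mathcal L(\mathcal Z)$ are self-adjoint and nonnegative. Except in Theorem 4.5, $R$ is coercive, and we put $N=BR^{-1}B^*$. The infimum of $J$ over trajectories from $x_i$ is denoted by $V(x_i)$.

In [1] the controls are continuous and satisfy a consistency condition at $t=0$. If there are any such controls, they are dense in $L^2$. For the systems of [1] they therefore give the same infimum, although they need not attain it.

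The operator-valued functions in the next two definitions are strongly continuous on $\mathcal I$, together with their adjoints. They are constant if $t_f=\infty$.

**Definition 2.1.** A feedback $K:\mathcal I\to\mathcal L(\mathcal X,\mathcal U)$ is *well posed* if, for all $t_0<T$ in $\mathcal I$, all $x_i\in\mathcal X$ and all $f\in L^2(t_0,T;\mathcal Z)$, the equation

$$
\frac d{dt}Ex=(A+BK)x+f,\qquad Ex(t_0)=Ex_i \tag{2.4}
$$

has exactly one solution on $[t_0,T]$, the function $Ex$ is continuous, and

$$
\sup_{[t_0,T]}\|Ex\|+\|x\|_{L^2(t_0,T)}\le C\big(\|x_i\|+\|f\|_{L^2(t_0,T)}\big) \tag{2.5}
$$

with $C$ independent of $t_0$ and $T$.

For $t_f=\infty$, (2.5) includes stability. Any solution of (2.2) solves (2.4) with forcing $f-BKx$. So if one well-posed feedback exists, then $Ex$ always has a continuous representative, which is the one used in (2.3).

**Definition 2.2.** A *multiplier* is a function $X:\mathcal I\to\mathcal L(\mathcal X,\mathcal Z)$ such that $E^*X(t)$ is self-adjoint and, for some self-adjoint $S_X:\mathcal I\to\mathcal L(\mathcal X)$ and every fixed $x\in D(A)$,

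$$
\frac d{dt}\langle Xx,Ex\rangle+2\langle Xx,Ax\rangle+\langle Qx,x\rangle-\langle NXx,Xx\rangle=\langle S_Xx,x\rangle. \tag{2.6}
$$

Its feedback and its terminal residual are

$$
K_X=-R^{-1}B^*X,\qquad G_X=E^*GE-E^*X(t_f).
$$

The Riccati equation for (2.1) is $S_X=0$, $G_X=0$. We ask only for strict inequalities, with some $\delta>0$.

**Assumption 1.** There is an *upper barrier*: a multiplier $\overline X$ such that $S_{\overline X}\le-\delta I$, $G_{\overline X}\le-\delta E^*E$, and $K_{\overline X}$ is well posed.

**Assumption 2.** There is a *lower barrier*: a multiplier $\underline X$ such that $S_{\underline X}\ge\delta I$ and $G_{\underline X}\ge\delta E^*E$.

If $Q$ and $G$ are coercive, then $\underline X=0$ is a lower barrier. Both assumptions are in force through Theorem 4.4. To treat the two barriers together we put

$$
\sigma=1\ \text{ for }X=\underline X,\qquad \sigma=-1\ \text{ for }X=\overline X.
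$$

For a barrier $X$, let $\mathcal Y$ be the closure of the range of $|G_X|^{1/2}$, with $\mathcal Y=\{0\}$ if $t_f=\infty$. For finite $t_f$, the inequality $|G_X|\ge\delta E^*E$ gives a unique $\Theta\in\mathcal L(\mathcal Y,\mathcal Z)$ with $E=\Theta|G_X|^{1/2}$. Since $G_X=(GE-X(t_f))^*E$,

$$
\sigma|G_X|^{1/2}=(GE-X(t_f))^*\Theta\quad\text{on }\mathcal Y. \tag{2.7}
$$

The left side is injective on $\mathcal Y$, so $\Theta$ is injective.

## 3. Existence of the optimal control

We first approximate solutions by smooth ones.

**Lemma 3.1.** *Let $x$ satisfy (2.2) on a bounded interval $[t_0,T]\subset\mathcal I$. There are $x^k\in C^1([t_0,T];\mathcal X)$ with values in $D(A)$, and with $f^k=E\dot x^k-Ax^k$ continuous, such that*

$$
x^k\to x,\quad f^k\to f\quad\text{in }L^2,\qquad x^k(t_0)\to x_i. \tag{3.1}
$$

*Moreover $Ex^k\to Ex$ uniformly. If $x_i\in D(A)$, then (3.1) holds without Assumptions 1 and 2.*

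*Proof.* Let $x_i\in D(A)$. Put $x=x_i$ and $f=-Ax_i$ for $t<t_0$, so that (2.2) holds on $(-\infty,T]$. Convolve $x$ and $f$ with a smooth probability density supported in $(0,1/k)$. The results satisfy (3.1), and $\langle E\dot x^k-f^k,\phi\rangle=\langle x^k,A^*\phi\rangle$ for all $\phi\in D(A^*)$. Since $A$ is closed, $x^k(t)\in D(A)$ and $Ax^k=E\dot x^k-f^k$.

For general $x_i$, regard $x$ as a solution of (2.4) with $K=K_{\overline X}$. By (2.5), moving $x_i$ slightly into $D(A)$ changes $x$ and $f$ only slightly in $L^2$. A diagonal sequence gives (3.1). The uniform convergence follows from (3.1) and (2.5). ∎

**Lemma 3.2.** *Let $X$ be a multiplier, let $(x,u)$ be a locally square integrable solution of (2.1), and put $v=u-K_Xx$. For almost every $T$,*

$$
\langle Xx,Ex\rangle(T)+\int_0^T\langle Qx,x\rangle+\langle Ru,u\rangle\,dt=\langle X(0)x_i,Ex_i\rangle+\int_0^T\langle Rv,v\rangle+\langle S_Xx,x\rangle\,dt. \tag{3.2}
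$$

*If $(x,u)$ is a trajectory and $\sigma G_X\ge0$ for a sign $\sigma$, then there is a vector $y$ such that*

$$
J(x,u)=\langle X(0)x_i,Ex_i\rangle+\int_{\mathcal I}\langle Rv,v\rangle+\langle S_Xx,x\rangle\,dt+\sigma\|y\|^2. \tag{3.3}
$$

*If $t_f=\infty$, then $y=0$. If $t_f<\infty$ and $X$ is a barrier, then $y$ is the unique element of $\mathcal Y$ with $\Theta y=Ex(t_f)$.*

*Proof.* By (2.6) and the symmetry of $E^*X$, the functions of Lemma 3.1 satisfy

$$
\frac d{dt}\langle Xx^k,Ex^k\rangle=\langle(S_X-Q+X^*NX)x^k,x^k\rangle+2\langle Xx^k,f^k\rangle. \tag{3.4}
$$

Integrate, and pass to the limit along a subsequence that converges almost everywhere. This gives (3.2), because

$$
\langle NXx,Xx\rangle+2\langle Xx,Bu\rangle=\langle Rv,v\rangle-\langle Ru,u\rangle .
$$

If $t_f=\infty$, let $T\to\infty$ along a sequence with $x(T)\to0$.

If $t_f<\infty$, apply (3.4) to $x^k-x^l$. Together with $E(x^k-x^l)(t_f)\to0$, this shows that $|G_X|^{1/2}x^k(t_f)$ is a Cauchy sequence. Call its limit $y$. Integrating (3.4) over $\mathcal I$ now gives (3.3). For a barrier, $\Theta y=\lim Ex^k(t_f)=Ex(t_f)$. ∎

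Fix finite-dimensional *test spaces*

$$
\mathcal W_1\subset\mathcal W_2\subset\cdots\subset D(A^*)
$$

whose union is dense in $D(A^*)$ for the graph norm. Nothing else is required of them. Let $\mathcal P_n$ consist of the $p\in L^2(\mathcal I;\mathcal W_n)$ with bounded support and with $E^*p\in H^1(\mathcal I;\mathcal X)$, and let $\mathcal P=\bigcup_n\mathcal P_n$. Point values of $p$ are defined modulo $\ker E^*$. This suffices, since they will be paired only with vectors in the closure of the range of $E$.

Let $X$ be either barrier, and write $S=S_X$. Give $\mathbb H=L^2(\mathcal I;\mathcal X)\times\mathcal Y$ and $L^2(\mathcal I;\mathcal U)$ the equivalent norms

$$
\|(x,y)\|_{\mathbb H}^2=\int_{\mathcal I}\langle|S|x,x\rangle\,dt+\|y\|^2,\qquad \|v\|_R^2=\int_{\mathcal I}\langle Rv,v\rangle\,dt.
$$

For $p,q\in\mathcal P$ define

$$
\begin{aligned}
\ell p&=\frac d{dt}E^*p+(A+BK_X)^*p,\\
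\Lambda p&=\big(-|S|^{-1}\ell p,\ \Theta^*p(t_f)\big)\in\mathbb H,\\
b(p,q)&=\sigma\langle\Lambda p,\Lambda q\rangle_{\mathbb H}+\int_{\mathcal I}\langle Np,q\rangle\,dt,\\
\mathcal J_X(p)&=\langle X(0)x_i,Ex_i\rangle+2\langle Ex_i,p(0)\rangle-b(p,p).
\end{aligned}
$$

The next identity compares $\mathcal J_X$ with the cost.

**Proposition 3.3.** *Let $(x,u)$ be a trajectory from $x_i$, let $v$ and $y$ be as in Lemma 3.2, and put $\mathbf x=(x,y)$. For every $p\in\mathcal P$,*

$$
J(x,u)-\mathcal J_X(p)=\|v+R^{-1}B^*p\|_R^2+\sigma\|\mathbf x-\sigma\Lambda p\|_{\mathbb H}^2. \tag{3.5}
$$

*Furthermore, a pair $(\mathbf x,v)\in\mathbb H\times L^2(\mathcal I;\mathcal U)$ arises in this way from a trajectory from $0$ if and only if*

$$
\langle\mathbf x,\Lambda p\rangle_{\mathbb H}=\int_{\mathcal I}\langle Bv,p\rangle\,dt\quad\text{for all }p\in\mathcal P. \tag{3.6}
$$

*Proof.* Let $x$ solve (2.4) on $\mathcal I$ with $K=K_X$. Expand $p$ in a basis of $\mathcal W_n$ that contains a basis of $\mathcal W_n\cap\ker E^*$, and integrate by parts in (2.2). The result is

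$$
\langle Ex(t_f),p(t_f)\rangle-\int_{\mathcal I}\langle x,\ell p\rangle\,dt=\langle Ex_i,p(0)\rangle+\int_{\mathcal I}\langle f,p\rangle\,dt. \tag{3.7}
$$

For a trajectory, $f=Bv$ and the left side is $\langle\mathbf x,\Lambda p\rangle_{\mathbb H}$. By (3.3),

$$
J(x,u)=\langle X(0)x_i,Ex_i\rangle+\|v\|_R^2+\sigma\|\mathbf x\|_{\mathbb H}^2 .
$$

Eliminating $\langle Ex_i,p(0)\rangle$ by (3.7) and completing both squares gives (3.5). The necessity of (3.6) is (3.7) with $x_i=0$.

Conversely, assume (3.6). Take $p=\chi\phi$, where $\phi\in\bigcup_n\mathcal W_n$ and $\chi$ is a scalar $H^1$ function with bounded support and $\chi(t_f)=0$. This gives (2.2) with $x_i=0$ and $f=B(K_Xx+v)$. By density, (2.2) holds for every $\phi\in D(A^*)$. If $t_f<\infty$, compare (3.6) and (3.7) for $\chi(t_f)=1$ to get $\langle\Theta y-Ex(t_f),\phi\rangle=0$. Since $D(A^*)$ is dense, $\Theta y=Ex(t_f)$. ∎

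The optimal cost is a supremum for one barrier and an infimum for the other.

**Theorem 3.4.** *For each $x_i\in\mathcal X$ there is a unique optimal trajectory $(x^{opt},u^{opt})$. There is $c>0$ such that every trajectory from $x_i$ satisfies*

$$
J(x,u)-V(x_i)\ge c\big(\|x-x^{opt}\|_{L^2}^2+\|u-u^{opt}\|_{L^2}^2\big). \tag{3.8}
$$

*In addition,*

$$
\sup_{p\in\mathcal P}\mathcal J_{\underline X}(p)=V(x_i)=\inf_{p\in\mathcal P}\mathcal J_{\overline X}(p). \tag{3.9}
$$

*Proof.* Let $X=\underline X$. By (3.5), $\mathcal J_X(p)\le V(x_i)$ for all $p$. Let $\mathcal N$ be the closure of $\{(\Lambda p,-R^{-1}B^*p):p\in\mathcal P\}$ in $\mathbb H\times L^2(\mathcal I;\mathcal U)$, with the norms above. By (3.6), $\mathcal N^\perp$ consists exactly of the trajectories from $0$.

Assumption 1 provides a trajectory from $x_i$. Subtracting its component in $\mathcal N^\perp$ gives a trajectory from $x_i$ that lies in $\mathcal N$. By (3.5) its cost equals $\sup_p\mathcal J_X(p)$. It is therefore optimal, and the first equality in (3.9) holds. Any other trajectory from $x_i$ differs from it by an element of $\mathcal N^\perp$, so

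$$
J(x,u)-V(x_i)=\|\mathbf x-\mathbf x^{opt}\|_{\mathbb H}^2+\|v-v^{opt}\|_R^2 .
$$

This proves (3.8) and uniqueness.

Now let $X=\overline X$. Given $p$, well-posedness of $K_X$ provides a trajectory from $x_i$ with $v=-R^{-1}B^*p$. For this trajectory (3.5) gives $V(x_i)\le J\le\mathcal J_X(p)$. For the optimal trajectory, (3.5) gives

$$
\mathcal J_X(p)\le V(x_i)+\|\mathbf x^{opt}+\Lambda p\|_{\mathbb H}^2 .
$$

It remains to show that $\Lambda\mathcal P$ is dense in $\mathbb H$. If $\mathbf x=(x,y)$ is orthogonal to it, then (3.6) holds with $v=0$. Hence $x$ solves (2.4) with zero data, so $x=0$. Then $y=0$ because $\Theta$ is injective. ∎

For the upper barrier, the two terms of $b$ have opposite signs. The form is nevertheless definite in the following sense.

**Lemma 3.5.** *For either barrier, $\sigma b(p,p)\ge0$ on $\mathcal P$. There is $c>0$ such that $\sigma b(p,p)\ge c\|p\|_{L^2}^2$ whenever $E^*p(t_f)=0$.*

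*Proof.* Let $\overline\ell$ denote the operator $\ell$ of the upper barrier. We claim that $\sigma b(p,p)\ge c\|\overline\ell p\|_{L^2}^2$ for both barriers. For $\sigma=1$ this follows from the definition of $b$ and from $\overline\ell p=\ell p+(K_{\overline X}-K_{\underline X})^*B^*p$.

For $\sigma=-1$, take the trajectory from $0$ with $v=-R^{-1}B^*p$. By (3.5) and (3.8),

$$
-b(p,p)=J(x,u)+\|\mathbf x+\Lambda p\|_{\mathbb H}^2\ge c\|x\|_{L^2}^2+\delta\big\|x-|S|^{-1}\overline\ell p\big\|_{L^2}^2 .
$$

The claim follows from the triangle inequality.

Now let $E^*p(t_f)=0$. Use (3.7) for the upper barrier with $x_i=0$ and $f=p$. By (2.5),

$$
\|p\|_{L^2}^2=-\int_{\mathcal I}\langle x,\overline\ell p\rangle\,dt\le C\|p\|_{L^2}\|\overline\ell p\|_{L^2}.
$$

Combined with the claim, this proves the lemma. ∎

A barrier restricts to a barrier on any final segment of $\mathcal I$. The results of this section therefore hold with any initial time $t_0$ in place of $0$.

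## 4. Derivation of matrix Riccati equations

Fix $n$ and a barrier $X$. Choose a basis of $\mathcal W_n$ whose last $m$ vectors span $\mathcal W_n\cap\ker E^*$, and let

$$
\Phi=\begin{bmatrix}\Phi_1&\Phi_0\end{bmatrix}:\mathbb R^r\times\mathbb R^m\to\mathcal Z
$$

be its coordinate map. Subscripts $1$ and $0$ will refer to this partition. Put

$$
e=E^*\Phi_1,\qquad a(t)=(A+BK_X(t))^*\Phi .
$$

The map $e$ is injective. Define

$$
M=e^*S^{-1}e,\qquad F=a^*S^{-1}eM^{-1},\qquad \tilde a=a-eF^\top,\qquad \Gamma=\Phi^*N\Phi+\tilde a^*S^{-1}\tilde a. \tag{4.1}
$$

The matrices $M$, $F$ and $\Gamma$ are continuous in $t$. Also $\sigma M>0$ and $e^*S^{-1}\tilde a=0$.

If $t_f<\infty$, put $g=\Theta^*\Phi_1$ and $M_f=\sigma g^*g$. Since $e=|G_X|^{1/2}g$, the matrix $M_f$ is invertible. When $GE-X(t_f)$ is invertible, the adjoint of (2.7) gives $M_f=\Phi_1^*E(GE-X(t_f))^{-1}\Phi_1$.

The unknown is an $(r+m)\times r$ matrix $P=\begin{bmatrix}P_1\\P_0\end{bmatrix}$ with $P_1$ symmetric. It is to satisfy a Riccati equation coupled to an algebraic equation:

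$$
\dot P_1+M^{-1}+F^\top P+P^\top F-P^\top\Gamma P=0,\qquad (F-\Gamma P)_0=0,\qquad P_1(t_f)=M_f^{-1}. \tag{4.2}
$$

If $t_f=\infty$, the coefficients are constant. By the solution of (4.2) we then mean the limit as $t\to-\infty$ of the solution with $P_1(0)=0$.

The second term of $\Gamma$ accounts for the part of the state that the moments $e^*x$ do not determine. For the lower barrier that part acts as an additional control. For the upper barrier it acts as an opponent.

If $p=\Phi\pi$, then $\ell p=e(\dot\pi_1+F^\top\pi)+\tilde a\pi$. Thus, with $q=\Phi\theta$,

$$
b(p,q)=\int_{\mathcal I}(\dot\pi_1+F^\top\pi)^\top M(\dot\theta_1+F^\top\theta)+\pi^\top\Gamma\theta\,dt+\pi_1(t_f)^\top M_f\theta_1(t_f). \tag{4.3}
$$

Whatever the index of the PDAE, the algebraic equation in (4.2) can be solved for $P_0$.

**Lemma 4.1.** *The matrix $\sigma\Gamma_{00}(t)$ is positive definite for all $t\in\mathcal I$.*

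*Proof.* Fix $t<t_f$, $\eta\in\mathbb R^m$ and a small $h>0$. Let $\pi_0=\eta$ on $[t,t+h]$ and $\pi_0=0$ elsewhere. Let $\pi_1$ solve $\dot\pi_1+F^\top\pi=0$ and vanish after $t+h$. Then $\pi_1=O(h)$ uniformly. For $p=\Phi\pi$, (4.3) gives

$$
b(p,p)=h\,\eta^\top\Gamma_{00}(t)\eta+o(h),\qquad \|p\|_{L^2}^2=h\|\Phi_0\eta\|^2+o(h).
$$

Lemma 3.5 yields $\sigma\eta^\top\Gamma_{00}(t)\eta\ge c\|\Phi_0\eta\|^2$. This extends to $t=t_f$ by continuity. ∎

Substituting $P_0=\Gamma_{00}^{-1}(F_0-\Gamma_{01}P_1)$ turns (4.2) into an ordinary symmetric Riccati equation of size $r$. Its quadratic term may be indefinite, so global solvability needs proof.

**Proposition 4.2.** *For either barrier and every $n$, equation (4.2) has a unique solution on $\mathcal I$. If $t_f=\infty$, the defining limit exists and is a stationary solution. The function*

$$
X_n=X+\Phi P\Phi_1^*E \tag{4.4}
$$

*satisfies*

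$$
\langle X_n(0)x_i,Ex_i\rangle=
\begin{cases}
\sup_{p\in\mathcal P_n}\mathcal J_X(p),&\sigma=1,\\
\inf_{p\in\mathcal P_n}\mathcal J_X(p),&\sigma=-1.
\end{cases} \tag{4.5}
$$

*Proof.* If $t_f<\infty$, put $T=t_f$. Otherwise fix $T<\infty$, impose $P_1(T)=0$, and for the moment use only elements of $\mathcal P_n$ that vanish after $T$. By Lemma 4.1 there is a unique local solution. Suppose it exists on $[t_0,T]$, and take $t_0$ as the initial time.

Define $\zeta$, $\pi$ and $p_n\in\mathcal P_n$ by

$$
\dot\zeta=(F-\Gamma P)_1\zeta,\qquad \zeta(t_0)=e^*x_i,\qquad \pi=P\zeta,\qquad p_n=\Phi\pi .
$$

By the algebraic equation in (4.2), and then the differential equation,

$$
\dot\pi_1=\dot P_1\zeta+P^\top(F-\Gamma P)\zeta=-M^{-1}\zeta-F^\top\pi .
$$

Hence $M(\dot\pi_1+F^\top\pi)=-\zeta$. The integrand of $b(p_n,q)$ in (4.3) is therefore

$$
-\zeta^\top\dot\theta_1-\theta^\top(F-\Gamma P)\zeta=-\frac d{dt}\big(\zeta^\top\theta_1\big).
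$$

The boundary term at $T$ cancels the last term of (4.3), or vanishes if $t_f=\infty$. So $b(p_n,q)=\langle Ex_i,q(t_0)\rangle$ for all $q\in\mathcal P_n$, and consequently

$$
\mathcal J_X(p)=\langle X(t_0)x_i,Ex_i\rangle+(e^*x_i)^\top P_1(t_0)\,e^*x_i-b(p-p_n,p-p_n).
$$

By Lemma 3.5, $\langle X_n(t_0)x_i,Ex_i\rangle$ is the maximum of $\mathcal J_X$ over $\mathcal P_n$ if $\sigma=1$, and the minimum if $\sigma=-1$.

By (3.9), this number lies between $\mathcal J_X(0)=\langle X(t_0)x_i,Ex_i\rangle$ and the optimal cost from time $t_0$. In view of (2.5), both are $O(\|x_i\|^2)$ uniformly in $t_0$ and $T$. Since $e^*$ is onto, $P_1(t_0)$ is bounded uniformly in $t_0$ and $T$. The solution therefore extends to $[0,T]$, which completes the proof for finite $t_f$.

For $t_f=\infty$, the set over which $\mathcal J_X$ is optimized grows with $T$ and exhausts $\mathcal P_n$. So $P_1(0)$ is monotone and bounded in $T$, and its limit satisfies (4.5). The limit of a solution of an autonomous differential equation is an equilibrium. ∎

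The corrected function $X_n$ still satisfies the Riccati inequality on the whole state space. This is what excludes spillover.

**Lemma 4.3.** *The function $X_n$ is a multiplier with $\sigma S_{X_n}\ge0$ and $\sigma G_{X_n}\ge0$.*

*Proof.* The operator $E^*X_n=E^*X+eP_1e^*$ is self-adjoint. Let $x\in D(A)$ and $\zeta=e^*x$. The left side of (2.6) for $X_n$ equals

$$
\langle Sx,x\rangle+\zeta^\top\dot P_1\zeta+2\langle aP\zeta,x\rangle-\langle N\Phi P\zeta,\Phi P\zeta\rangle .
$$

Insert $a=\tilde a+eF^\top$ and use (4.2). The expression becomes

$$
\langle Sx,x\rangle-\zeta^\top M^{-1}\zeta+2\langle\tilde aP\zeta,x\rangle+\langle S^{-1}\tilde aP\zeta,\tilde aP\zeta\rangle .
$$

Put $\Xi=S^{-1}(eM^{-1}-\tilde aP)$. Since $e^*S^{-1}\tilde a=0$, the last expression equals $\langle S(x-\Xi\zeta),x-\Xi\zeta\rangle$. Thus

$$
S_{X_n}=(I-\Xi e^*)^*S(I-\Xi e^*).
$$

At the final time,

$$
\sigma G_{X_n}=\sigma\big(G_X-eM_f^{-1}e^*\big)=|G_X|^{1/2}\big(I-g(g^*g)^{-1}g^*\big)|G_X|^{1/2}.
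$$

This is nonnegative because the middle factor is an orthogonal projection. ∎

Let $\underline X_n$ and $\overline X_n$ be the functions (4.4) for the two barriers, and put

$$
\underline V_n(x_i)=\langle\underline X_n(0)x_i,Ex_i\rangle,\qquad \overline V_n(x_i)=\langle\overline X_n(0)x_i,Ex_i\rangle .
$$

We can now state the main result.

**Theorem 4.4.** *Let $R$ be coercive, let Assumptions 1 and 2 hold, and let $\mathcal W_n$ be nested finite-dimensional spaces whose union is a core of $A^*$. Then both equations (4.2) are solvable for every $n$, and the following statements hold for every $x_i\in\mathcal X$.*

1. *The sequence $\underline V_n(x_i)$ increases to $V(x_i)$, and $\overline V_n(x_i)$ decreases to $V(x_i)$. If $E$ is compact, the convergence is uniform on bounded sets.*

2. *For every $n$, the PDAE (2.1) with the feedback*
$$
u=-R^{-1}B^*\overline X_nx \tag{4.6}
$$
*has a unique solution $(x_n,u_n)$. This solution is a trajectory, and*
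$$
\underline V_n(x_i)\le V(x_i)\le J(x_n,u_n)\le\overline V_n(x_i). \tag{4.7}
$$

3. *With the constant $c$ of (3.8),*
$$
\|x_n-x^{opt}\|_{L^2}^2+\|u_n-u^{opt}\|_{L^2}^2\le c^{-1}\big(\overline V_n(x_i)-\underline V_n(x_i)\big).
$$

4. *If $t_f=\infty$, there are $C,\alpha>0$, independent of $n$ and $x_i$, such that*
$$
\|Ex_n(t)\|^2+\int_t^\infty\|x_n\|^2+\|u_n\|^2\,ds\le Ce^{-\alpha t}\|x_i\|^2,\qquad t\ge0.
$$

*Proof.* Solvability is Proposition 4.2.

**1.** Monotone convergence follows from (4.5) and (3.9). If $E$ is compact, then $\overline V_n-\underline V_n$ is weakly continuous on the unit ball. Dini's theorem gives uniform convergence.

**2.** The closed loop is (2.4) with $K=K_{\overline X}$ and $f=-N\Phi P\Phi_1^*Ex$. For $z\in C([0,T];\mathcal Z)$ let $\Psi z=Ex$, where $x$ solves (2.4) with $f=-N\Phi P\Phi_1^*z$. By (2.5),

$$
\|(\Psi z-\Psi z')(t)\|^2\le C_n\int_0^t\|z-z'\|^2\,ds .
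$$

So a power of $\Psi$ is a contraction, and the closed loop has a unique solution on each bounded interval.

If $t_f<\infty$, this solution is a trajectory. If $t_f=\infty$, the same follows from part 4, whose proof uses only local solvability. Apply (3.3) with the multiplier $\overline X_n$. Here $v=0$, and Lemma 4.3 gives $J(x_n,u_n)\le\overline V_n(x_i)$.

**3.** Combine (3.8) and (4.7).

**4.** Put $W(t)=\langle(\overline X_n-\underline X)x_n(t),Ex_n(t)\rangle$. By (4.5) and (3.9),

$$
E^*\underline X\le E^*\overline X_n\le E^*\overline X .
$$

Hence $0\le W\le\beta\|x_n\|^2$ for some $\beta>0$ independent of $n$. Subtract the identities (3.2) for $\overline X_n$ and for $\underline X$. This shows that $W$ has a locally absolutely continuous representative with $W(0)\le\beta\|x_i\|^2$ and

$$
\dot W\le-\delta\|x_n\|^2-\|R^{1/2}(u_n-K_{\underline X}x_n)\|^2\le-\frac\delta\beta W .
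$$

Thus $W(t)\le\beta e^{-\delta t/\beta}\|x_i\|^2$. Integrating the first inequality over $[t,\infty)$ bounds the integral in the statement.

For $t\ge1$, apply (2.5) with $K=K_{\overline X}$ to $(s-t+1)x_n(s)$ on $[t-1,t]$. This gives

$$
\|Ex_n(t)\|^2\le C\int_{t-1}^t\|x_n\|^2+\|u_n\|^2\,ds .
$$

For $t\le1$, apply (2.5) to $x_n$ itself. ∎

For a given initial state and tolerance, one may thus enlarge $\mathcal W_n$ until $\overline V_n(x_i)-\underline V_n(x_i)$ is below the tolerance. This happens after finitely many steps, and (4.7) then certifies the feedback.

We next drop Assumption 2 and the coercivity of $R$. An optimal control need no longer exist. The regularization below may tend to zero at any rate, independently of the test spaces.

**Theorem 4.5.** *Let $Q,R,G$ be merely nonnegative. Suppose that one function $X$ is an upper barrier for the weights $Q+\varepsilon I$, $R+\varepsilon I$, $G+\varepsilon I$ for every $\varepsilon\in(0,1]$. Let $\varepsilon_n\in(0,1]$ decrease to $0$, and compute $\overline V_n$ and the feedback (4.6) from $\mathcal W_n$ and the weights with $\varepsilon=\varepsilon_n$. Then, for the original cost,*

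$$
V(x_i)\le J(x_n,u_n)\le\overline V_n(x_i),
$$

*and $\overline V_n(x_i)$ decreases to $V(x_i)$. If $t_f=\infty$, each feedback is exponentially stabilizing, at a rate that may depend on $n$.*

*Proof.* A superscript $\varepsilon$ will refer to the regularized weights. For these weights $0$ is a lower barrier, so Theorem 4.4 applies. Since $J\le J^\varepsilon$, only the monotone convergence remains to be shown.

Let $L=S^\varepsilon-Q^\varepsilon+X^*N^\varepsilon X$. By (2.6), $L$ does not depend on $\varepsilon$. Maximizing the two concave quadratic expressions below shows that

$$
\begin{aligned}
-b^\varepsilon(p,p)={}&\int_{\mathcal I}\sup_{x\in\mathcal X}\Big\{\langle(L+Q^\varepsilon)x,x\rangle+2\Big\langle x,\frac d{dt}E^*p+A^*p\Big\rangle-\langle N^\varepsilon(Xx+p),Xx+p\rangle\Big\}\,dt\\
&+\sup_{x\in\mathcal X}\big\{\langle G_X^\varepsilon x,x\rangle+2\langle Ex,p(t_f)\rangle\big\}.
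\end{aligned}
$$

The operators $Q^\varepsilon$, $-N^\varepsilon$ and $G_X^\varepsilon$ are nondecreasing in $\varepsilon$. By (4.5), so is $\overline V_n^{\,\varepsilon}$. Hence $\overline V_n^{\,\varepsilon_n}(x_i)$ is nonincreasing in $n$, and its limit is at most $\lim_n\overline V_n^{\,\varepsilon}(x_i)=V^\varepsilon(x_i)$ for each fixed $\varepsilon$. Finally $V^\varepsilon(x_i)\to V(x_i)$, because $J^\varepsilon\to J$ on every trajectory. ∎

## 5. Construction of barriers

Suppose the system has an energy $\langle Hx,Ex\rangle$ with $H\in\mathcal L(\mathcal X,\mathcal Z)$. Consider the following conditions, with constants $\omega,\lambda,C\ge0$ and $\delta>0$.

- **(D1)** $E^*H$ is self-adjoint and $E^*H\ge\delta E^*E$.
- **(D2)** For $x\in D(A)$,
$$-C\|x\|^2\le\langle Hx,Ax\rangle\le\omega\langle Hx,Ex\rangle+\lambda\|B^*Hx\|^2-\delta\|x\|^2 .$$
- **(D3)** $sE+\lambda BB^*H-A$ is onto for some $s\ge\omega$.
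- **(D4)** For $x\in D(A)$,
$$\langle Hx,Ax\rangle\le\omega\langle Hx,Ex\rangle+\lambda\langle Qx,x\rangle-\delta\|x\|^2 .$$

The first three conditions concern the system after the collocated feedback $u=-\lambda B^*Hx$. They are a variant of Picard's positivity condition [18]. The uncontrolled system need not be solvable.

**Theorem 5.1.** *Assume (D1)–(D3), and let $X_\kappa(t)=\kappa e^{2\omega(t_f-t)}H$. If $t_f=\infty$, assume that $\omega=0$ and let $X_\kappa=\kappa H$.*

1. *If $\kappa\ge2\lambda\|R\|$, the feedback of $X_\kappa$ is well posed. If also $\kappa\delta>\max\{\|Q\|,\|G\|\}$, then $X_\kappa$ is an upper barrier. In particular, Theorem 4.5 applies for all nonnegative weights.*

2. *If (D4) also holds, then $X_\kappa$ is a lower barrier for all $\kappa<0$ sufficiently close to $0$. In particular, Theorem 4.4 applies for coercive $R$.*

*Proof.* By (D2), the quadratic form $\langle Hx,Ax\rangle-\omega\langle Hx,Ex\rangle$ on $D(A)$ is represented by a bounded self-adjoint operator $L$. Write $X_\kappa=c(t)H$. This is a multiplier with

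$$
S_{X_\kappa}=2cL+Q-c^2H^*NH,\qquad G_{X_\kappa}=E^*GE-\kappa E^*H .
$$

In case 1 we have $cN\ge2\lambda BB^*$. Therefore

$$
S_{X_\kappa}\le(\|Q\|-2\kappa\delta)I,\qquad G_{X_\kappa}\le(\|G\|-\kappa\delta)E^*E .
$$

In case 2,

$$
S_{X_\kappa}\ge(1-2|c|\lambda)Q+\big(2|c|\delta-c^2\|H^*NH\|\big)I,\qquad G_{X_\kappa}\ge|\kappa|\delta E^*E .
$$

These give the required inequalities.

It remains to prove well-posedness. On a bounded interval consider

$$
\frac d{dt}Ex=(A-DH)x+f,\qquad D(t)=(1-\tau)\lambda BB^*+\tau c(t)N,\quad 0\le\tau\le1. \tag{5.1}
$$

Here $D\ge\lambda BB^*$, and $\tau=1$ is the closed loop in question.

Let $x$ be a solution with $x_i\in D(A)$, and take $x^k$ as in (3.1). The energy identity for $x^k-x^l$, together with (D1), shows that $Ex^k$ converges uniformly. In the limit, $\mathcal E=\langle Hx,Ex\rangle$ satisfies

$$
\dot{\mathcal E}=2\omega\mathcal E+2\langle Lx,x\rangle-2\langle DHx,Hx\rangle+2\langle Hx,f\rangle\le2\omega\mathcal E-\delta\|x\|^2+\delta^{-1}\|H\|^2\|f\|^2 .
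$$

This proves uniqueness and (2.5), uniformly in $\tau$. If $\omega=0$, the constant is independent of the length of the interval.

For existence, complexify the spaces and put $\mathcal A(s)=sE+\lambda BB^*H-A$. For $\operatorname{Re}s\ge\omega$,

$$
\operatorname{Re}\langle\mathcal A(s)x,Hx\rangle\ge\delta\|x\|^2,\qquad x\in D(A).
$$

By (D3) and Neumann series, $\mathcal A(s)$ is invertible on this whole half-plane, with an analytic inverse bounded by $\|H\|/\delta$. The Paley–Wiener theorem then gives a solution of (5.1) for $\tau=0$ and $x_i=0$. Since the estimate is uniform in $\tau$, finitely many further Neumann series reach $\tau=1$. Initial values in $D(A)$ are reduced to zero by subtracting the constant $x_i$. General initial values follow by density and (2.5). ∎

Barriers also exist under the usual hypotheses of LQ theory, although they are then less explicit.

**Proposition 5.2.** *Let $R$ be coercive. Assumptions 1 and 2 hold in each of the following cases.*

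1. *The horizon is finite and, up to isomorphisms of $\mathcal X$ and $\mathcal Z$, $E=\operatorname{diag}(I,0)$ and $A=\operatorname{diag}(A_1,-I)$, where $A_1$ generates a $C_0$-semigroup $T(t)$. This is the class of [1], here with no decoupling condition on $Q$.*

2. *The horizon is infinite, $E=I$, $A$ generates a $C_0$-semigroup, $(A,B)$ is exponentially stabilizable, and $(Q^{1/2},A)$ is exponentially detectable.*

*Proof.* **1.** Let $U_1,U_2$ be isomorphisms. Replace $(E,A,B)$ by $(U_1EU_2,U_1AU_2,U_1B)$ and transform the weights accordingly. Then $X$ is a barrier for the old problem exactly when $U_1^{-*}XU_2$ is one for the new problem. We may therefore assume the diagonal form. Put

$$
H_1(t)=T(t_f-t)^*T(t_f-t)+\int_0^{t_f-t}T(s)^*T(s)\,ds,\qquad H=\operatorname{diag}\big(H_1,\tfrac12I\big).
$$

For $x\in D(A)$ we have $\frac d{dt}\langle Hx,Ex\rangle+2\langle Hx,Ax\rangle=-\|x\|^2$. So $X=\kappa H$ satisfies

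$$
S_X=-\kappa I+Q-\kappa^2H^*NH,\qquad G_X=E^*(G-\kappa I)E .
$$

The inequalities of Assumption 1 hold for large $\kappa>0$, and those of Assumption 2 hold for $\kappa<0$ close to $0$.

For $\kappa>0$, the algebraic row of (2.4) determines $x_0$ from $x_1$ and $f$, because $I+\frac\kappa2B_0R^{-1}B_0^*$ is invertible. The remaining equation for $x_1$ is a bounded, strongly continuous perturbation of $\dot x_1=A_1x_1$ with $L^2$ forcing. Its weak solutions are its mild solutions, and Picard iteration gives well-posedness.

**2.** The algebraic Riccati equation with state weight $Q+I$ has a bounded nonnegative solution whose feedback is exponentially stabilizing [6]. This solution is an upper barrier, with $S_X=-I$.

Choose a bounded $L$ such that $A+LQ^{1/2}$ is exponentially stable. Let $H$ be the self-adjoint solution of $2\langle Hx,(A+LQ^{1/2})x\rangle=-\|x\|^2$. For $X=-\varepsilon H$,

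$$
\langle S_Xx,x\rangle=\varepsilon\|x\|^2+2\varepsilon\langle Hx,LQ^{1/2}x\rangle+\|Q^{1/2}x\|^2-\varepsilon^2\langle NHx,Hx\rangle\ge\big(\varepsilon-O(\varepsilon^2)\big)\|x\|^2 .
$$

So $X$ is a lower barrier for small $\varepsilon>0$. ∎

## 6. Examples

### 6.1. A parabolic-elliptic system

The unstable system simulated in [1] is

$$
w_t=w_{\xi\xi}-w+2v+u,\qquad 0=v_{\xi\xi}-2v+2w+u
$$

on $(0,1)$, with Neumann conditions, running cost $\|w\|^2+\|u\|^2$ and $G=0$. Include the fluxes in the state. Thus $x=(w,v,j,k)\in\mathcal X=\mathcal Z=L^2(0,1)^4$, $\mathcal U=L^2(0,1)$, and

$$
Ex=(w,0,0,0),\quad Bu=(u,u,0,0),\quad Ax=(j'-w+2v,\ k'-2v+2w,\ w'-j,\ v'-k),
$$

with $D(A)=D(A^*)=H^1\times H^1\times H_0^1\times H_0^1$.

The operator $A$ is skew-adjoint plus bounded, and (D1)–(D3) hold with $H=I$, $\omega=0$ and $\lambda=\frac12$. For $\overline X=I$ and $\underline X=-\frac14I$,

$$
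\begin{aligned}
\langle S_{\overline X}x,x\rangle&=-\int_0^1\big(2w^2-6wv+5v^2+2j^2+2k^2\big)\,d\xi,\\
\langle S_{\underline X}x,x\rangle&=\frac1{16}\int_0^1\big(23w^2-34wv+15v^2+8j^2+8k^2\big)\,d\xi .
\end{aligned}
$$

Both integrands are positive definite, so these are barriers on every horizon. Linear splines on any nested meshes whose width tends to zero can serve as test spaces. Since $S^{-1}$ is a constant matrix, the coefficients (4.1) are assembled from ordinary finite element integrals.

The smallest case can be solved by hand. Let $t_f=\infty$, and use the constant test functions $(1,0,0,0)$ and $(0,1,0,0)$. For the upper barrier, (4.2) becomes

$$
\dot P_1=1+6P_1+4P_1^2,\qquad P_0=1+2P_1,
$$

with limit $P_1=(\sqrt5-3)/4$. For the lower barrier it becomes $\dot P_1=-\frac14-4P_1+4P_1^2$, with limit $P_1=(2+\sqrt5)/4$. The feedback is

$$
u=-(w+v)-\frac{3\sqrt5-5}{4}\int_0^1w\,d\xi .
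$$

For $w(\xi,0)=\sin\pi\xi$, (4.7) gives $0.304\le V\le J\le0.423$ for the PDAE itself.

On a finite horizon, (D1)–(D3) hold for arbitrary bounded reaction coefficients, because $E+BB^*$ is coercive in $(w,v)$. This includes the resonant values at which the elliptic equation cannot be solved for $v$.

### 6.2. Systems of higher index

Let $\mathcal X=\mathcal Z$ and $E=E^*\ge0$. Suppose that $A$ is skew-adjoint plus bounded and that $E+BB^*$ is coercive. Then (D1)–(D3) hold with $H=I$ and large $\omega=\lambda$, and (D4) holds if $E+Q$ is coercive. Theorem 5.1 thus applies on finite horizons. An example on $L^2(\mathbb R)^k$ is

$$
\partial_tx_j=\partial_\xi x_j+x_{j+1}\quad(1\le j<k),\qquad 0=-x_1+u .
$$

Here $x_k=(\partial_t-\partial_\xi)^{k-1}u$, so the state involves arbitrarily many derivatives of the input as $k$ grows. The conditions still hold if the last equation is replaced by $0=u$, in which case the input does not determine the state.

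In finite dimensions, (D1)–(D3) hold for every square impulse controllable system. Write $E=\operatorname{diag}(I,0)$, choose $K_2$ with $A_{22}+B_2K_2$ invertible, and take $H=\operatorname{diag}(I,-(A_{22}+B_2K_2)^{-\top})$. Then $\langle Hx,Ax\rangle=-\|x\|^2$ on $\ker E\cap\ker B^\top H$. This gives (D2) for large $\omega=\lambda$, and (D3) follows from injectivity.

### 6.3. A system whose Riccati equation has no bounded solution

Let $\mathcal X=\mathcal Z=\ell^2(\mathbb N)$, $E=\operatorname{diag}(2^{-j})$, $A=-I$, $\mathcal U=\mathbb R$, $R=1$ and $t_f=\infty$, with any $B$. Let $Q$ be the Toeplitz operator with symbol $q=1+\mathbf 1_{[-\pi/2,\pi/2]}$. The system is radial of index $0$, but the range of $E$ is not closed. Conditions (D1)–(D4) hold with $H=I$ and $\omega=\lambda=0$, so Theorem 4.4 applies.

Suppose a constant multiplier had $S_X=0$. Then $X+X^*=Q-X^*BB^*X$ and $EX$ is symmetric, so

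$$
X_{jk}=\frac{(Q-X^*BB^*X)_{jk}}{1+2^{k-j}} .
$$

The rank-one term contributes a Hilbert–Schmidt matrix. Hence the Toeplitz matrix with coefficients $\hat q(m)/(1+2^{-m})$ is bounded. These coefficients differ by a summable sequence from those of

$$
\sum_{m>0}\hat q(m)e^{im\theta}=\frac1\pi\arctan(e^{i\theta}).
$$

This function is unbounded, which is a contradiction. The costs and closed-loop trajectories therefore converge although the operator Riccati equation has no bounded solution.

### 6.4. Boundary control of the wave equation

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain with $\xi\cdot\nu>0$ on $\partial\Omega$, where $\nu$ is the outer normal. On the infinite horizon, with $R=I$, consider

$$
w_{tt}=\Delta w\ \text{ in }\Omega,\qquad \partial_\nu w=u\ \text{ on }\partial\Omega .
$$

The state consists of the velocity $v$ and the displacement minus its mean, again denoted by $w$. Let $\dot H^1$ be the space of $H^1$ functions of mean zero, with norm $\|\nabla w\|$. Put $\mathcal U=L^2(\partial\Omega)$, $\mathcal Z=\dot H^1\times L^2(\Omega)\times L^2(\partial\Omega)$, and

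$$
D(A)=\{(w,v)\in\dot H^1\times H^1:\ \Delta w\in L^2(\Omega),\ \partial_\nu w\in L^2(\partial\Omega)\}.
$$

Let $\mathcal X$ be the completion of $D(A)$ for

$$
\|x\|^2=\int_\Omega\big(|\nabla w|^2+v^2\big)+\int_{\partial\Omega}\big(|\nabla w|^2+v^2\big).
$$

By Rellich's identity and the density of pairs with $w\in H^2$, this norm is well defined and is dominated by the natural norm of $D(A)$. With $v_\Omega$ the mean of $v$, set

$$
Ex=(w,v,0),\qquad Ax=(v-v_\Omega,\ \Delta w,\ -\partial_\nu w),\qquad Bu=(0,0,u).
$$

Then $A$ is closed, and the last row of (2.1) is the boundary condition.

We use the classical multiplier $\mathsf mw=2\xi\cdot\nabla w+(d-1)w$; see [13]. Let $H_0$ be the self-adjoint operator on $\dot H^1\times L^2(\Omega)$ with quadratic form $\int_\Omega\rho(|\nabla w|^2+v^2)+2v\,\mathsf mw$, and put

$$
Hx=\big(H_0(w,v),\ \rho v|_{\partial\Omega}+\mu\,\partial_\nu w\big).
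$$

The identities of Green and Rellich give

$$
\langle Hx,Ax\rangle=-\int_\Omega\big(|\nabla w|^2+v^2\big)-(d-1)|\Omega|v_\Omega^2+\int_{\partial\Omega}\Big(\xi\cdot\nu\,(v^2-|\nabla w|^2)+\partial_\nu w\,\mathsf mw-\mu(\partial_\nu w)^2\Big).
$$

For large $\mu$, this is at most $C\|v\|_{L^2(\partial\Omega)}^2-2\delta\|x\|^2$, with $C$ and $\delta$ independent of $\rho$. Moreover $\rho\|v\|_{L^2(\partial\Omega)}\le\|B^*Hx\|+\mu\|x\|$. Hence (D1) and (D2) hold with $\omega=0$ once $\rho$ is large. For $s=1$, eliminating $w$ reduces (D3) to a coercive Robin problem for $v$, which the Lax–Milgram theorem solves.

The feedback (4.6) is a boundary condition

$$
\partial_\nu w=-\beta v+\text{a finite-rank function of }(w,v),\qquad\beta>0 .
$$

Theorem 4.5 applies for every nonnegative $Q\in\mathcal L(\mathcal X)$, for instance the energy. The feedback is exponentially stabilizing at every order, and its cost converges to the infimum over trajectories with $x\in L^2(0,\infty;\mathcal X)$. If $\langle Qx,x\rangle$ dominates a positive multiple of $\|v\|_{L^2(\partial\Omega)}^2$, then (D4) holds and all of Theorem 4.4 applies.

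## 7. Conclusions

When an upper and a lower barrier are available, two matrix Riccati equations enclose the optimal cost of a PDAE. They also provide a feedback whose cost on the PDAE lies in the enclosure at every order. This gives a convergent design with certified closed-loop performance for the finite-horizon problem of [1]. Under the energy conditions of Section 5 the design needs no spectral projection, and it extends to higher index, to the infinite horizon and, for the upper bounds, to singular weights.

The results concern equation (4.2), and they do not assert convergence of the unmodified finite element scheme used in [1]. A barrier has to be known in order to set up (4.2). On the infinite horizon this amounts to knowing a strict Lyapunov functional for one stabilizing feedback. The coefficients require applying $S^{-1}$ to finitely many vectors, which is a pointwise operation in Section 6.1 but a stationary problem in Section 6.4. Higher-index constraints that no bounded feedback can regularize, such as incompressibility, must be built into the state space. Convergence rates and output feedback are not treated here.
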